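# Look Before You Sample: The Exact Rényi Entropy Lost by Online Decoding of I.I.D. Token Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sima, Papagiannis, Grama and Szpankowski use Kac's lemma to cast non-repetitive generation as entropy maximization above a likelihood floor. When the next-token distributions are i.i.d. from a finite set, their online sampler comes within $\tilde O(\sqrt n)$ of the offline Shannon entropy on $n$ tokens. Shannon entropy, however, describes only typical outputs. Duplicate outputs and the fastest-recurring output are governed by Rényi entropies of order $\alpha>1$. We determine the exact limit of online sampling for every $\alpha\in[1,\infty]$ in the same i.i.d. model. We assume a known, nondegenerate law and a floor that greedy decoding clears, and we require every output to meet the floor. The least expected loss against an offline sampler is $c_\alpha\log n+O(1)$, where $c_\alpha$ is an explicit function of one variance ratio $\kappa$. It equals $\kappa/2$ for Shannon entropy and $\kappa/2+\sqrt\kappa$ for min-entropy. The lower bound runs an arbitrary sampler on random numbers correlated with its future inputs. A matching algorithm keeps three running statistics and makes one pass over the vocabulary per token.

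## 1. Introduction

A text generator should produce plausible outputs and should seldom produce the same one twice. Sima et al. (2026a) formalize the first requirement by a floor on model probability, and the second through recurrence times. By Kac's lemma (Kac, 1947), repeated runs of a sampler with law $Q$ return to an output $w^n$ after $1/Q(w^n)$ runs on average. Averaging the logarithm of this time gives the Shannon entropy, which temperature sampling maximizes under a constraint on expected log-likelihood.

This average hides the outputs that repeat most. Two runs coincide with probability $e^{-H_2(Q)}$, and the shortest mean recurrence time is $e^{H_\infty(Q)}$, where $H_\alpha$ is the Rényi entropy. Offline, the uniform law on the plausible outputs maximizes all these entropies at once. An online sampler cannot use that law, because the set of plausible outputs depends on token distributions it has not yet seen. We ask how much entropy this ignorance costs.

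**Our Contributions.** We work in the model of Theorem 3.8 of Sima et al. (2026a), where the token distributions are i.i.d. and unaffected by the sampled tokens. The floor must hold for every output, and the sampler may use its own earlier tokens. At the optimal temperature, the variance of a token's log-probability has two parts: $\sigma^2$, due to sampling, and $\tau^2$, due to the arriving distribution.

Under Assumption 2.1, we find the best expected entropy up to $O(1)$. It always has the form $nh-C\log n+O(1)$, with the same rate $h$:

| Problem | $C$ |
|---|---|
| Offline, any order | $1/2$ |
| Online, Shannon entropy | $(\sigma^2+\tau^2)/(2\sigma^2)$ |
| Online, min-entropy | $(\sigma+\tau)^2/(2\sigma^2)$ |

Thus variances add for a typical output, while standard deviations add for the most frequent one. Formula (4) gives every order in between. Theorem 3.4 is the lower bound on the loss, valid for all online samplers that meet the floor. Theorem 3.5 attains it. In contrast, every rule that ignores its own tokens and overspends the budget by $o(n)$ loses $\Omega(n)$ at each order $\alpha>1$ (Proposition 3.2). This includes the offline optimal temperature.

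**Relevant Literature.** The closest work is Sima et al. (2026a) and its later version (2026b). They treat Shannon entropy with the floor imposed in expectation, and obtain loss $\tilde O(\sqrt n)$ in the i.i.d. model. Their lower bound uses adversarial sequences and does not apply to that model. Papagiannis et al. (2026) extend their algorithm to two multipliers. Feedback from the realized log-probabilities appears in Mirostat (Basu et al., 2021).

Logarithmic regret is well known for stochastic knapsack and online linear programs (Lueker, 1998; Li & Ye, 2022; Bray, 2025). That literature anticipates the order $\log n$ at $\alpha=1$, and our sampler for that case is a linearized form of its re-solving rule. Its objectives are expected sums of rewards. For $\alpha>1$, each output is weighted using its final probability, which depends on the entire input, and the objective is no longer such a sum. We know of no earlier bounds for this case.

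Several of our tools are borrowed. Martingale multipliers are standard in duality for stochastic control (see Brown et al., 2010). Randomness that looks fresh but is correlated with the future recalls the informed trader of Kyle (1985). Our algorithm is an approximate $h$-transform (Doob, 1957).

## 2. Problem Setup

Logarithms are natural. Let $\mathcal W$ be a finite alphabet, let $p_t$ be the model's token distribution at time $t$, and fix a budget $\gamma$. Define the excess cost of a token and of a prefix by
$$\xi_t(w)=-\log p_t(w)-\gamma,\qquad x_t=\sum_{i\le t}\xi_i(w_i).$$
The reasonable outputs are $\mathcal W^n_\gamma=\{w^n:\prod_tp_t(w_t)\ge e^{-\gamma n}\}=\{w^n:x_n\le0\}$.

An *online sampler* is a sequence of kernels $q_t(\cdot\mid p^t,w^{t-1})$, where $p^t=(p_1,\dots,p_t)$. Given $p^n$, its output has law $Q(w^n)=\prod_tq_t(w_t\mid p^t,w^{t-1})$. It may know $n$, $\gamma$ and the law of $p^n$. It is *admissible* if $Q(\mathcal W_\gamma^n)=1$ for every $p^n$.

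Write $H_\alpha(Q)=\frac1{1-\alpha}\log\sum_{w^n}Q(w^n)^\alpha$, with the usual limits at $\alpha=1,\infty$. Our problem is
$$\max_{\text{admissible online samplers}}\ \mathbb E\,H_\alpha(Q),\tag{1}$$
where the expectation is over $p^n$.

Temperature sampling at inverse temperature $\beta$ uses
$$q_t^\beta(w)=e^{-\beta\xi_t(w)-\psi_t(\beta)},\qquad \psi_t(\beta)=\log\sum_we^{-\beta\xi_t(w)}.$$

**Assumption 2.1.**

1. The $p_t$ are i.i.d. on a finite set of non-uniform distributions with full support.
2. Each of these distributions has $\min_w\xi_t(w)<0$, so greedy decoding is within budget.
3. The budget binds: $\mathbb E\sum_w\xi_t(w)>0$.
4. The number $\tau$ defined below is positive.

Without the weak form of item 2, the set $\mathcal W^n_\gamma$ could be empty. By items 1–3, the strictly convex function $\mathbb E\psi_t$ has a unique minimizer $\lambda>0$. Let $\mu_t=-\psi_t'(\lambda)$ and $\sigma_t^2=\psi_t''(\lambda)$ be the mean and variance of $\xi_t$ under $q_t^\lambda$. Then $\mathbb E\mu_t=0$. Put
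$$h=\mathbb E\psi_t(\lambda),\qquad\sigma^2=\mathbb E\sigma_t^2,\qquad\tau^2=\mathbb E\mu_t^2,\qquad\kappa=\tau^2/\sigma^2.$$
Implied constants may depend on the law of $p_t$, on $\gamma$ and on $\alpha$. They do not depend on $n$ or on the sampler.

Let $\Psi_n=\sum_t\psi_t(\lambda)$, so that $\mathbb E\Psi_n=nh$, and let $q^\lambda$ be the product of the $q_t^\lambda$. On the support of $Q$ define
$$\Delta(w^n)=\log Q(w^n)+\Psi_n=\log\frac{Q(w^n)}{q^\lambda(w^n)}-\lambda x_n.\tag{2}$$
Then
$$\Psi_n-H_\alpha(Q)=\frac1{\alpha-1}\log\mathbb E_Q\,e^{(\alpha-1)\Delta}.\tag{3}$$
The right side is read as $\mathbb E_Q\Delta$ for $\alpha=1$ and as $\max\Delta$ for $\alpha=\infty$.

## 3. Main Results

Assumption 2.1 is in force throughout. The answer to (1) involves the constants $c_1=\kappa/2$, $c_\infty=\kappa/2+\sqrt\kappa$, and
$$c_\alpha=\frac\alpha2\ \min_{\alpha^{-1/2}<k\le1}\left\{\kappa k^2+\frac{(1-k)^2}{(\alpha-1)(\alpha k^2-1)}\right\},\qquad1<\alpha<\infty.\tag{4}$$

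### 3.1. Preliminary Results

We first locate the offline benchmarks, by the standard method of Bahadur & Ranga Rao (1960). Let $\mathrm{OPT}_n=\min_{\beta\ge0}\sum_t\psi_t(\beta)$. By convex duality, this is the Shannon entropy of the offline solution of Sima et al. (2026a).

**Proposition 3.1.** *We have $\mathbb E\,\mathrm{OPT}_n=nh+O(1)$ and $\mathbb E\log|\mathcal W^n_\gamma|=nh-\frac12\log n+O(1)$.*

*Proof.* By Hoeffding's inequality, the minimizer $\lambda_n$ of $\sum_t\psi_t$ lies in $[\lambda/2,2\lambda]$ except with exponentially small probability. The exceptional event is negligible, since all quantities are $O(n)$. On this interval the $\psi_t''$ are bounded above and away from zero. Hence $0\le\Psi_n-\mathrm{OPT}_n=O((\sum_t\mu_t)^2/n)$, which has mean $O(1)$.

Next,
$$|\mathcal W_\gamma^n|=e^{\mathrm{OPT}_n}\,\mathbb E_{q^{\lambda_n}}\big[e^{\lambda_nx_n};\,x_n\le0\big].$$
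Under $q^{\lambda_n}$, the sum $x_n$ is centered with variance $\Theta(n)$. By Berry–Esseen, each unit interval has probability $O(n^{-1/2})$, and $[-C,0]$ has probability $\Omega(n^{-1/2})$ for a large constant $C$. The expectation is therefore $\Theta(n^{-1/2})$. □

Call a sampler *token-blind* if its $q_t$ depend only on $p^n$. The samplers of Sima et al. (2026a) have this property.

**Proposition 3.2.** *For each $\alpha\in(1,\infty]$ there is $c>0$ such that every token-blind sampler satisfies $\mathbb EH_\alpha(Q)\le n(h-c)+\lambda\,\mathbb Ex_n$.*

*Proof.* For any distribution $q$ on $\mathcal W$,
$$H_\alpha(q)\le H_1(q)\le\psi_t(\lambda)+\lambda\mathbb E_q\xi_t.$$
Equality on the left requires $q$ to be uniform on its support. Equality on the right requires $q=q_t^\lambda$, which is not. By compactness, the two ends differ by at least some $c>0$. Since $Q$ is a product law, summing over $t$ proves the claim. □

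The following identities, proved in Appendix A, make our two bounds meet.

**Lemma 3.3.** *Let $1<\alpha<\infty$, let $k$ attain the minimum in (4), and set $\Gamma=\frac{\alpha k-1}{\alpha k^2-1}$ and $B=k\Gamma$. Then $1<B<\Gamma$, and*
$$\Gamma(\Gamma-1)=\alpha B(B-1),\quad(\alpha k-1)(\Gamma-1)=\alpha B(1-k),\quad(\alpha-1)\kappa k^2=B(B-1),\tag{5}$$
$$1+2c_\alpha=\frac{\alpha B-\Gamma}{\alpha-1}+\alpha\kappa k^2=B^2+\kappa k^2-\frac{\Gamma-B}{\alpha-1}.\tag{6}$$

### 3.2. A Lower Bound and a Matching Online Algorithm

The lower bound on the loss is proved in Appendix B.

**Theorem 3.4** (Lower Bound)**.** *Under Assumption 2.1, for each $\alpha\in[1,\infty]$, every admissible online sampler satisfies*
$$\mathbb EH_\alpha(Q)\le nh-\left(\tfrac12+c_\alpha\right)\log n+O(1).$$

*Sketch of the proof.* Take $\alpha=\infty$, where it suffices to exhibit one output of large probability. Cut time into blocks. Generate the tokens of block $j$ and the distributions of block $j+1$ from the same random number, so that their costs rise and fall together. The sampler has not seen block $j+1$, so each block of tokens still has its prescribed conditional law.

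Along this output, the cost fluctuates with standard deviation $\sigma+\tau$ per step. Canceling a fluctuation $z$ over $r$ remaining steps takes divergence about $z^2/(2\sigma^2r)$. Summing over $r$ gives $(\sigma+\tau)^2\log n/(2\sigma^2)$.

For finite $\alpha$, correlation with the future is charged its mutual information divided by $\alpha-1$. We then spread the correlation over many blocks through a hidden Gaussian state. □

Algorithm 1 keeps a *plan* $e_t$ for the excess cost and an estimate $v_t$ of the remaining variance. Both depend only on $p^t$. A truncated Gaussian weight holds the realized excess $x_t$ near the plan.

> **Algorithm 1** Sampling around a plan
>
> **Input:** $n,\gamma,\lambda,\sigma^2$; parameters $B>1$, $k\in[0,1)$ and a large integer $r_0$; $p_t$ at time $t$.
>
> **Output:** $w_t$ at time $t$.
>
> Set $x_0=e_0=0$ and $v_0=n\sigma^2$. Let $T$ be the first $t\ge0$ at which $n-t\le r_0$ or
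> $$|e_t|+|v_t-\sigma^2(n-t)|>\sqrt{n-t}\,\log^{3/4}(n-t).$$
> **for** $t=1$ **to** $T$, with $r=n-t+1$, **do**
> $$d_t=\frac{e_{t-1}}{\sigma^2r},\qquad e_t=e_{t-1}+\mu_t-\sigma_t^2d_t,\qquad v_t=v_{t-1}\Big(1-\frac{\sigma_t^2}{\sigma^2r}\Big).$$
> With $\phi_t(y)=\big(e^{-By^2/(2v_t)}-e^{-\log^2(n-t)}\big)^+$, draw $w_t$ from
> $$q_t(w)\ \propto\ p_t(w)^{\lambda+kd_t}\,\phi_t\big(x_{t-1}+\xi_t(w)-e_t\big).$$
> **end for**
>
> For $t>T$, output a most likely token, breaking ties deterministically.

Our second main result is proved in Appendix C.

**Theorem 3.5.** *Under Assumption 2.1, for each $\alpha\in[1,\infty]$ there is an admissible online sampler with*
$$\mathbb EH_\alpha(Q)\ge nh-\left(\tfrac12+c_\alpha\right)\log n-O(1).$$
*It uses $O(|\mathcal W|)$ arithmetic operations and evaluations of $\exp$ and $\log$ per token, and depends on the law of $p_t$ only through $\lambda,\sigma,\tau$. For $1<\alpha<\infty$ it is Algorithm 1 with the parameters of Lemma 3.3. For $\alpha=\infty$ it is Algorithm 1 with $k=0$ and $B=1+\sqrt\kappa$.*

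Combining both theorems with Proposition 3.1 gives the price of sampling online.

**Corollary 3.6.** *Under Assumption 2.1, for each $\alpha\in[1,\infty]$, the least value of $\mathbb E[\log|\mathcal W_\gamma^n|-H_\alpha(Q)]$ over admissible online samplers is $c_\alpha\log n+O(1)$. The least expected loss against $\mathrm{OPT}_n$ is $(\frac12+c_\alpha)\log n+O(1)$.*

*Remark 3.7.* Taking $k=1$ in (4) gives $c_\alpha\le\alpha\kappa/2$. So as $\kappa\to0$, each finite order costs $O(\kappa)\log n$, while min-entropy costs about $\sqrt\kappa\log n$. The most frequent output is far more sensitive than a typical one to slight unpredictability of the input.

## 4. A Numerical Example

Let $p_t$ be $(0.9,0.1)$ or $(0.7,0.3)$ with equal probability, and let $\gamma\approx0.468$ be the mean of their entropies. Assumption 2.1 holds with $\lambda=1$, $\sigma^2\approx0.293$ and $\tau^2\approx0.0204$. The constants are
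$$c_1\approx0.035,\qquad c_2\approx0.066,\qquad c_\infty\approx0.299.$$
Here the leading online loss in min-entropy is more than eight times that in Shannon entropy.

## Concluding Remarks

For i.i.d. token distributions with a known law, we have determined the best online Rényi entropy of every order $\alpha\ge1$ to within an additive constant. The results require the floor to hold for every output. We have not treated samplers that may miss the floor with small probability, unknown laws, or distributions that depend on the sampled tokens.

## A. Proof of Lemma 3.3

The function minimized in (4) tends to infinity as $k\downarrow\alpha^{-1/2}$ and has derivative $2\kappa>0$ at $k=1$. Hence $k$ is interior, and stationarity reads
$$(\alpha-1)\kappa k=\frac{(1-k)(\alpha k-1)}{(\alpha k^2-1)^2}.$$
From the definitions,
$$B-1=\frac{1-k}{\alpha k^2-1}>0,\qquad\Gamma-1=\alpha k(B-1).$$
These give $1<B<\Gamma$ and the first two identities in (5). They also turn stationarity into $(\alpha-1)\kappa k=\Gamma(B-1)$, which gives the third.

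The first equality in (6) follows from $\alpha B-\Gamma=(\alpha k-1)^2/(\alpha k^2-1)$ and
$$(\alpha k-1)^2=(\alpha-1)(\alpha k^2-1)+\alpha(1-k)^2.$$
The second follows from $\alpha\kappa k^2=\kappa k^2+B(B-1)$. □

## B. Proof of the Lower Bound Theorem 3.4

We use two published inequalities.

* **Marton (1986).** If $\Pi$ is a product law on $\mathcal W^b$, then any law $Q'$ can be coupled with $\Pi$ so that the expected Hamming distance is at most $\sqrt{bD(Q'\|\Pi)/2}$.
* **Mean central limit theorem (Goldstein, 2010).** Let $X_i$ be independent and centered, with total variance $V$. The Wasserstein-1 distance between $\sum_iX_i$ and $\mathcal N(0,V)$ is at most $\sum_i\mathbb E|X_i|^3/V$. This is $O(1)$ for bounded summands.

To *generate* an outcome of a finite law from a standard normal $N$, *ordered by* a statistic, we list the outcomes in increasing order of the statistic and apply the inverse distribution function to $\Phi(N)$. Here $\Phi$ is the normal distribution function. Two real variables that are nondecreasing functions of the same $N$ attain their Wasserstein-1 distance.

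### B.1. Coupling the output with the future

Let $r_1=n$, $b_j=\lceil r_j^{3/4}\rceil$, $r_{j+1}=r_j-b_j$ and $\epsilon_j=b_j/r_j$. Block $j$ consists of the next $b_j$ time steps. Call it *regular* if $r_j>r_0$, where $r_0$ is a large constant. The remaining blocks contain $O(1)$ steps in total.

There are $O(r^{1/4})$ blocks with $r_j\in[r,2r]$, and $\log(r_j/r_{j+1})=\epsilon_j+O(\epsilon_j^2)$ for regular blocks. Summing over regular blocks therefore gives
$$\sum_jr_j^{-1/3}=O(1),\qquad\sum_j\epsilon_j^2=O(1),\qquad\sum_j\epsilon_j=\log n+O(1).\tag{7}$$

Let $Y_1,N_1,N_1',N_2,N_2',\dots$ be independent standard normals. For deterministic angles $\omega_j,\omega_j'$, chosen below, set
$$\begin{aligned}Z_j&=N_j'\cos\omega_j+Y_j\sin\omega_j,\\ Y_{j+1}&=(Y_j\cos\omega_j-N_j'\sin\omega_j)\cos\omega_j'+N_j\sin\omega_j'.\end{aligned}\tag{8}$$
By rotation invariance and induction, $Z_1,\dots,Z_j,Y_{j+1}$ are independent standard normals.

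Generate the distributions $p_t$ of block $j$ from $Z_j$, ordered by $M_j=\sum\mu_t$, where the sum is over the block. Then $p^n$ has its prescribed i.i.d. law.

Let $Q_j$ be the sampler's law for the tokens of block $j$, given the earlier tokens and the distributions through block $j$. Generate these tokens from $N_j$ with law $Q_j$, ordered by $S_j=\sum(\xi_t(w_t)-\mu_t)$. Because the sampler is online, $Q_j$ is measurable with respect to
$$\mathcal F_j=\sigma(Y_1,N_1,\dots,N_{j-1},N_1',\dots,N_j').$$
Since $N_j$ is independent of $\mathcal F_j$, the block has conditional law $Q_j$ given $\mathcal F_j$. The resulting $w^n$ lies in the support of $Q$ almost surely. Admissibility gives $x_n=\sum_j(S_j+M_j)\le0$.

### B.2. A martingale multiplier

Fix real numbers $s,s'$. For a regular block, let $\bar N_j,\bar N_j'$ be $N_j,N_j'$ clipped to $[-\log r_j,\log r_j]$, and put
$$\delta_j=s\sqrt{\epsilon_j/r_j}\;\bar N_j,\qquad\delta_j'=s'\sqrt{\epsilon_j/r_j}\;\bar N_j'.$$
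Set both to zero on the other blocks. Define
$$\theta_j=\sum_{i<j}\delta_i+\sum_{i\le j}\delta_i',\qquad\Theta=\sum_i(\delta_i+\delta_i'),$$
so that $\theta_j=\mathbb E[\Theta\mid\mathcal F_j]$. Let $\tilde O$ hide powers of $\log r_j$. For regular blocks,
$$|\delta_j|=\tilde O(r_j^{-5/8}),\qquad|\theta_j|=\tilde O(r_j^{-3/8}),\qquad\mathbb E\theta_j^2\le(s^2+s'^2)\sum_{i\le j}\frac{b_i}{r_i^2}\le\frac{s^2+s'^2}{r_{j+1}}.\tag{9}$$
In particular, $|\Theta|\le\lambda$ once $r_0$ is large. We also have $\mathbb E[\bar N_jN_j]=1-O(1/r_j)$, and likewise for $N_j'$.

**Lemma B.1.** *For every choice of angles,*
$$\mathbb E\Delta(w^n)\ge\Big(\sigma s-\frac{\sigma^2}2(s^2+s'^2)\Big)\log n+\tau\sum_j\sqrt{b_j}\,\mathbb E[\Theta Z_j]-O(1).$$

*Proof.* Since $x_n\le0$ and $|\Theta|\le\lambda$, we have $-\lambda x_n\ge\Theta x_n$. Let $\Pi_j$ be the product of the $q_t^{\lambda+\theta_j}$ over block $j$, and let $D_j=D(Q_j\|\Pi_j)$. On this block, Taylor expansion of $\psi_t$ gives
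$$\log\frac{\Pi_j}{q^\lambda}=-\theta_jS_j-\frac{\theta_j^2}2\sum_t\sigma_t^2+O(b_j|\theta_j|^3).$$
Later increments of $\Theta$ are centered and independent of $(\mathcal F_j,N_j)$, so $\mathbb E[\Theta S_j]=\mathbb E[(\theta_j+\delta_j)S_j]$. By (2), (7) and (9),
$$\mathbb E\Delta\ge\sum_j\Big(\mathbb E[D_j+\delta_jS_j]-\tfrac12\mathbb E\Big[\theta_j^2\sum_t\sigma_t^2\Big]+\mathbb E[\Theta M_j]\Big)-O(1).\tag{10}$$
Non-regular blocks contribute at least $-O(1)$. We estimate the three terms for a regular block.

For the first, let $m_j$ and $V_j$ be the mean and variance of $S_j$ under $\Pi_j$. The two cited inequalities give
$$\mathbb E\big[\,|S_j-m_j-\sqrt{V_j}N_j|\ \big|\ \mathcal F_j\big]=O\big(1+\sqrt{b_jD_j}\big).$$
Since $V_j=\sum_t\sigma_t^2+O(b_j|\theta_j|)$, we also have $\mathbb E|\sqrt{V_j}-\sigma\sqrt{b_j}|=\tilde O(1)$. As $\delta_j$ is centered and independent of $\mathcal F_j$,
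$$\begin{aligned}\mathbb E[D_j+\delta_jS_j]&\ge\sigma s\epsilon_j-\tilde O(r_j^{-5/8})+\mathbb E\big[D_j-\tilde O(r_j^{-1/4})\sqrt{D_j}\big]\\&\ge\sigma s\epsilon_j-\tilde O(r_j^{-1/2}).\end{aligned}$$
The last step uses $D-c\sqrt D\ge-c^2/4$.

For the second term, $\mathbb E|\sum_t\sigma_t^2-b_j\sigma^2|=O(\sqrt{b_j})$. With (9), this gives
$$\mathbb E\Big[\theta_j^2\sum_t\sigma_t^2\Big]\le\sigma^2(s^2+s'^2)\epsilon_j+\tilde O(r_j^{-3/8}).$$

For the third, $M_j-\tau\sqrt{b_j}Z_j$ is $\mathcal F_j$-measurable and has $L^1$ norm $O(1)$ by the mean central limit theorem. Replacing $\Theta$ by $\theta_j$ against this difference gives
$$\mathbb E[\Theta M_j]=\tau\sqrt{b_j}\,\mathbb E[\Theta Z_j]+\tilde O(r_j^{-3/8}).$$
Insert the three estimates in (10) and sum using (7). □

### B.3. Choosing the angles

**The case $\alpha=\infty$.** Take all angles equal to $\pi/2$, so that $Z_{j+1}=N_j$, and take $s'=0$. For regular $j$,
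$$\sqrt{b_{j+1}}\,\mathbb E[\Theta Z_{j+1}]=s\epsilon_j+O(\epsilon_j^2).$$
Lemma B.1 with $s=(\sigma+\tau)/\sigma^2$ yields
$$\mathbb E\Delta\ge\frac{(\sigma+\tau)^2}{2\sigma^2}\log n-O(1).$$
The coefficient is $\frac12+c_\infty$. The theorem follows because $\Psi_n-H_\infty(Q)\ge\Delta(w^n)$.

**The case $\alpha=1$.** Take all angles zero, so that $Z_j=N_j'$. Given $p^n$, the output then has law $Q$. Moreover $\sqrt{b_j}\,\mathbb E[\Theta Z_j]=s'\epsilon_j+O(\epsilon_j^2)$ on regular blocks. The choice $s=1/\sigma$, $s'=\tau/\sigma^2$ gives $\mathbb E\Delta\ge\frac{1+\kappa}2\log n-O(1)$, and (3) completes this case.

**The case $1<\alpha<\infty$.** With the parameters of Lemma 3.3, set $a=\sqrt{\Gamma-B}$ and $a'=\sqrt{\Gamma+B-1}$. On regular blocks take acute angles with $\sin\omega_j=a\sqrt{\epsilon_j}$ and $\sin\omega_j'=a'\sqrt{\epsilon_j}$. Elsewhere take zero angles.

Let $\rho_j=\sqrt{r_j}\,\mathbb E[\Theta Y_j]=\sqrt{r_j}\,\mathbb E[\theta_jY_j]$. It is bounded, by (9) and Cauchy–Schwarz. Since $(1+a^2+a'^2)/2=\Gamma$, equation (8) gives, for regular $j$,
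$$\rho_{j+1}-\rho_j=\epsilon_j(sa'-s'a-\Gamma\rho_j)+O(\epsilon_j^2),$$
$$\sqrt{b_j}\,\mathbb E[\Theta Z_j]=\epsilon_j(s'+a\rho_j)+O(\epsilon_j^2).$$
Summing the first relation shows that $\sum_j\epsilon_j\rho_j=\Gamma^{-1}(sa'-s'a)\log n+O(1)$. The coefficient of $\log n$ in Lemma B.1 is therefore
$$s\Big(\sigma+\frac{\tau aa'}\Gamma\Big)+s'\tau\Big(1-\frac{a^2}\Gamma\Big)-\frac{\sigma^2}2(s^2+s'^2).$$
We have $1-a^2/\Gamma=k$. By (5), $(aa')^2=(\alpha-1)B(B-1)$, and hence $\sqrt\kappa\,aa'/\Gamma=B-1$. Taking $s=B/\sigma$ and $s'=\tau k/\sigma^2$ gives
$$\mathbb E\Delta\ge\tfrac12(B^2+\kappa k^2)\log n-O(1).\tag{11}$$

It remains to pay for the correlation. Write $N=(N_j)$ and $Z=(Z_j)$, and let $\nu$ be the conditional law of $w^n$ given $Z$. The Gibbs variational inequality applied to (3) gives
$$\Psi_n-H_\alpha(Q)\ge\mathbb E_\nu\Delta-\frac{D(\nu\|Q)}{\alpha-1}.$$
For fixed $Z$, the output is a function of $N$, and this function maps the standard normal law to $Q$. By data processing, $\mathbb ED(\nu\|Q)\le I(N;Z)$.

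Given $(N,Y_1)$, the vector $Z$ is a triangular affine image of $(N_j')$ with diagonal entries $\cos\omega_j$. Thus
$$I(N;Z)\le I(N,Y_1;Z)=-\sum_j\log\cos\omega_j=\frac{\Gamma-B}2\log n+O(1).$$
Combining this with (11) and the second form of (6) proves the theorem. □

## C. Proof of the Upper Bound Theorem 3.5

Throughout, $r=n-t+1$ and $\tilde O$ hides powers of $\log r$. Errors of size $\tilde O(r^{-3/2})$ sum to $O(1)$. We assume $n>r_0$, since otherwise the algorithm is greedy. For $t\le T$, the stopping rule ensures
$$d_t=O(r^{-1/2}\log^{3/4}r),\qquad v_{t-1}=\sigma^2r+\tilde O(\sqrt r),\qquad v_{t-1}-v_t=\sigma_t^2+\tilde O(r^{-1/2}).\tag{12}$$

### C.1. The plan

**Lemma C.1.** *We have $\mathbb E(n-T)=O(1)$ and*
$$\mathbb E\sum_{t\le T}\frac{\sigma_t^2}{v_{t-1}}\le\log n+O(1),\qquad\mathbb E\sum_{t\le T}\sigma_t^2d_t^2\le\kappa\log n+O(1).$$

*Proof.* Put $\hat e_t=e_t/(n-t)$ and $\hat v_t=v_t/(n-t)$. Then
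$$\hat e_t-\hat e_{t-1}=\frac{\mu_t+\hat e_{t-1}(1-\sigma_t^2/\sigma^2)}{r-1},\qquad\hat v_t-\hat v_{t-1}=\frac{\hat v_{t-1}(1-\sigma_t^2/\sigma^2)}{r-1}.$$
Stopped at $T$, both are martingales with increments $O(1/r)$. For $m>r_0$, Azuma's inequality gives $\Pr(n-T=m)\le4\exp(-c\log^{3/2}m)$. Hence $\mathbb E(n-T)=O(1)$.

The increment of $\hat e$ has conditional second moment $\tau^2/r^2+\tilde O(r^{-5/2})$. By orthogonality,
$$\mathbb E[\hat e_{t-1}^2;\,t\le T]\le\tau^2/r+\tilde O(r^{-3/2}).$$
Now $d_t=\hat e_{t-1}/\sigma^2$, and $\sigma_t^2$ is independent of $(d_t,v_{t-1},\mathbf 1_{t\le T})$. Summing over $t$ and using (12) proves both bounds. □

### C.2. A bound on the probability of every output

Let $y_t=x_t-e_t$. Its increment is $\zeta=\xi_t(w_t)-\mu_t+\sigma_t^2d_t$. Fix $t\le T$ and abbreviate
$$y=y_{t-1},\qquad v=v_{t-1},\qquad d=d_t,\qquad u=y/v.$$
Whenever $\phi_{t-1}(y)>0$, we have $u=\tilde O(r^{-1/2})$.

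**Lemma C.2.** *Suppose $\phi_{t-1}(y)>0$. Let $A$ be a constant and let $\theta,f=\tilde O(r^{-1/2})$. If $w_t\sim q_t^{\lambda+\theta}$, then*
$$\begin{aligned}&\mathbb E\exp\Big(f\zeta-\frac{A(y+\zeta)^2}{2v_t}+\frac{Ay^2}{2v}\Big)\\&\qquad=1+\sigma_t^2\Big[(f-Au)(d-\theta)+\frac{(f-Au)^2}2-\frac{Au^2}2-\frac A{2v}\Big]+\tilde O(r^{-3/2}).\end{aligned}$$

*Proof.* By (12), the exponent equals
$$(f-Au)\zeta-\frac{A\zeta^2}{2v}-\frac{A\sigma_t^2u^2}2+\tilde O(r^{-3/2}).$$
The variable $\zeta$ is bounded, with $\mathbb E\zeta=\sigma_t^2(d-\theta)+\tilde O(r^{-1})$ and $\mathbb E\zeta^2=\sigma_t^2+\tilde O(r^{-1/2})$. Expanding the exponential to second order gives the claim. □

Define
$$G_t=\sigma_t^2\Big[\frac{B(B-1)}2u^2-B(1-k)ud-\frac B{2v}\Big].$$

**Lemma C.3.** *For large $r_0$, Algorithm 1 is well defined and admissible. Every output in its support satisfies*
$$Q(w^T)\le C\prod_{t\le T}q_t^{\lambda+kd_t}(w_t)\,e^{-G_t},\qquad\Delta(w^n)=\log\frac{Q(w^T)}{q^\lambda(w^T)}+O(n-T).\tag{13}$$

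*Proof.* Write $\eta_t=e^{-\log^2(n-t)}$ and $g=e^{-By^2/(2v)}$. Assume inductively that $\phi_{t-1}(y)=g-\eta_{t-1}>0$. The normalizing constant at time $t$ is $K_t=\mathbb E\,\phi_t(y+\zeta)$, with $w_t\sim q_t^{\lambda+kd}$.

Apply Lemma C.2 with $A=B$, $f=0$ and $\theta=kd$. For some $G=G_t+\tilde O(r^{-3/2})$,
$$K_t\ge g(1+G)-\eta_t=\phi_{t-1}(y)(1+G)+\big[\eta_{t-1}G-(\eta_t-\eta_{t-1})\big].$$
Here $\eta_t-\eta_{t-1}=O(\eta_{t-1}r^{-1}\log r)$. There are two cases.

* If $g\ge r^2\eta_{t-1}$, the bracket is $O(\phi_{t-1}(y)/r^2)$.
* If $g<r^2\eta_{t-1}$, then $u^2=\Omega(r^{-1}\log^2r)$, whereas $d^2=O(r^{-1}\log^{3/2}r)$. Since $B>1$ and $\sigma_t^2$ is bounded away from zero, $G=\Omega(r^{-1}\log^2r)$. The bracket is then nonnegative for large $r_0$.

In both cases,
$$K_t\ge\phi_{t-1}(y)\exp\big(G_t-\tilde O(r^{-3/2})\big)>0.$$
So the step is well defined, and the sampled token has $\phi_t(y_t)>0$. Multiplying the probabilities $q_t^{\lambda+kd_t}(w_t)\phi_t(y_t)/K_t$ and using $\phi_T(y_T)/\phi_0(0)\le2$ proves the first part of (13).

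At time $T$ we have $|x_T|\le|y_T|+|e_T|=\tilde O(\sqrt{n-T})$ and $n-T\ge r_0$. Each greedy step lowers $x_t$ by at least a fixed positive amount. Hence $x_n\le0$ for large $r_0$.

Finally, the greedy steps are deterministic, so
$$\Delta(w^n)=\log\frac{Q(w^T)}{q^\lambda(w^T)}-\lambda x_T+\sum_{t>T}\psi_t(\lambda).$$
This gives the second part of (13). □

### C.3. The case $\alpha=\infty$

With $k=0$, maximizing over $u$ gives
$$-G_t\le\frac{B\sigma_t^2}2\Big(\frac1{v_{t-1}}+\frac{d_t^2}{B-1}\Big).$$
The right side does not depend on the tokens. By (13) and Lemma C.1,
$$\mathbb E\max\Delta\le\frac B2\Big(1+\frac\kappa{B-1}\Big)\log n+O(1).$$
At $B=1+\sqrt\kappa$, the coefficient is $(1+\sqrt\kappa)^2/2=\frac12+c_\infty$.

### C.4. The case $1<\alpha<\infty$

Fix $p^n$, which also fixes $T$. Taylor expansion of $\psi_t$ gives
$$(q_t^{\lambda+kd_t})^\alpha(q_t^\lambda)^{1-\alpha}=q_t^{\lambda+\alpha kd_t}\exp\Big(\tfrac12\alpha(\alpha-1)k^2\sigma_t^2d_t^2+\tilde O(r^{-3/2})\Big).$$
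Together with (3) and (13), this yields
$$\Psi_n-H_\alpha(Q)\le\frac{\alpha k^2}2\sum_{t\le T}\sigma_t^2d_t^2+\frac{\log\Sigma}{\alpha-1}+O(n-T),\tag{14}$$
where
$$\Sigma=\sum_{w^T:\,Q(w^T)>0}\ \prod_{t\le T}q_t^{\lambda+\alpha kd_t}(w_t)\,e^{-\alpha G_t}.$$

We bound $\Sigma$ with a test function. It is used only in the analysis, so it may depend on future distributions. Let $m=\alpha k-1$, and define backwards from $f_T=0$
$$f_{t-1}=f_t+\frac{\sigma_t^2}{v_{t-1}}\big((2\Gamma-1)m\,d_t-\Gamma f_t\big).$$
Since $\Gamma>1$, (12) gives $0\le v_{t-1}-\Gamma\sigma_t^2\le v_t$ for large $r_0$. Therefore $v_{t-1}|f_{t-1}|\le v_t|f_t|+O(|d_t|)$. Summing this inequality shows that $f_t=\tilde O(r^{-1/2})$. Put
$$\chi_t(y)=\exp\Big(-\frac{\Gamma y^2}{2v_t}+f_ty-\frac{v_tf_t^2}{2(2\Gamma-1)}\Big).$$

Write $f=f_t$. The recursion and (12) give
$$(f_t-f_{t-1})y=\sigma_t^2u\big(\Gamma f-(2\Gamma-1)md\big),$$
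$$\frac{v_tf_t^2-v_{t-1}f_{t-1}^2}{2(2\Gamma-1)}=\sigma_t^2\Big(\frac{f^2}2-mfd\Big)+\tilde O(r^{-3/2}).$$
Apply Lemma C.2 with $A=\Gamma$ and $\theta=\alpha kd$, so that $d-\theta=-md$. Up to $\tilde O(r^{-3/2})$, the logarithm of $e^{-\alpha G_t}\,\mathbb E\chi_t(y+\zeta)/\chi_{t-1}(y)$ equals $\sigma_t^2$ times
$$\begin{aligned}&-md(f-\Gamma u)+\frac{(f-\Gamma u)^2}2-\frac{\Gamma u^2}2-\frac\Gamma{2v}\\&+u\big(\Gamma f-(2\Gamma-1)md\big)-\frac{f^2}2+mfd\\&-\frac{\alpha B(B-1)}2u^2+\alpha B(1-k)ud+\frac{\alpha B}{2v}.\end{aligned}$$
The terms in $f^2$, $fd$ and $fu$ cancel. The terms in $u^2$ and $ud$ vanish by the first two identities in (5). Only $(\alpha B-\Gamma)/(2v)$ remains, whatever the value of $y$.

Iterate this one-step estimate over prefixes in the support. We have $\chi_0(0)\le1$, and on the support $\chi_T(y_T)\ge\exp(-\frac\Gamma B\log^2(n-T))$. Hence
$$\log\Sigma\le\frac{\alpha B-\Gamma}2\sum_{t\le T}\frac{\sigma_t^2}{v_{t-1}}+O(n-T).$$
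Insert this in (14) and apply Lemma C.1:
$$nh-\mathbb EH_\alpha(Q)\le\frac12\Big(\frac{\alpha B-\Gamma}{\alpha-1}+\alpha\kappa k^2\Big)\log n+O(1).$$
By (6), the coefficient is $\frac12+c_\alpha$.

### C.5. The case $\alpha=1$

Here no plan is needed. Let $\hat x_t=x_t/(n-t)$, and sample from $q_t^{\lambda+\hat x_{t-1}/\sigma^2}$. Stop at the first time $T$ at which $n-t\le r_0$ or $|x_t|>\sqrt{n-t}\log(n-t)$, and continue greedily. Admissibility and the second part of (13) follow as in Lemma C.3.

For $t\le T$, the increment of $\hat x$ is $(\xi_t(w_t)+\hat x_{t-1})/(r-1)=O(1/r)$. Given $(p^{t-1},w^{t-1})$, it has mean $\tilde O(r^{-2})$ and second moment $(\sigma^2+\tau^2)/r^2+\tilde O(r^{-5/2})$. The accumulated drift is $\tilde O(1/r)$, far below the stopping threshold. Azuma's inequality and summation of second moments give, as in Lemma C.1,
$$\mathbb E(n-T)=O(1),\qquad\mathbb E[\hat x_{t-1}^2;\,t\le T]\le\frac{\sigma^2+\tau^2}r+\tilde O(r^{-3/2}).$$
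The divergence $D(q_t\|q_t^\lambda)$ has conditional mean $\hat x_{t-1}^2/(2\sigma^2)+\tilde O(r^{-3/2})$. Summing over $t\le T$ gives
$$\mathbb E\Delta\le\frac{1+\kappa}2\log n+O(1),$$
which completes the proof by (3). □
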